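# On the Entropy of Belief Propagation in Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) is solvable on a single cycle because every message remains a Möbius function of one initial message. We ask how fast the complexity of the iteration grows on other connected graphs without leaves.

On these graphs the inverse-variance update is a birational map. For every positive definite precision matrix, we show that the degrees of its iterates are exactly the numbers of non-backtracking walks. The number of real sign histories grows at least as fast. For small correlations, and for almost every precision matrix, we also determine the degrees of the reversed iteration. They grow strictly faster unless the graph is a cycle.

We bound all dynamical degrees and the topological entropy by explicit matrices. The bounds are attained on every such graph when the messages carry a generic fixed bias and the correlations are small enough. Without bias, on two cycles that share one node or are joined by a path, BP has positive real topological entropy at all sufficiently small nonzero correlation strengths.

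## 1. Probabilistic inference

Let $G=\{V,E\}$ be a finite connected simple graph. Node $i$ has neighbours $N(i)$ and degree $n_i$. Hanging trees can be integrated out exactly, so we assume throughout that $n_i\ge2$.

The posterior distribution is Gaussian with a positive definite precision matrix $S=(s_{ij})$. For $i\ne j$, we have $s_{ij}\ne0$ exactly when $\{ij\}\in E$. We put $\bar s_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$. For small correlations we write $S=S_d+sS_o$, with the diagonal part $S_d$ and the off-diagonal part $S_o$ fixed. "Almost every" refers to Lebesgue measure.

## 2. Belief propagation (BP) & Bethe free energy

Nishiyama and Watanabe [1] computed the fixed points of BP and the minimum of the Bethe free energy on a single cycle. On general graphs, convergence is known under diagonal dominance [2] and walk-summability [3]. Weighted non-backtracking matrices describe the linearization at a fixed point [4] and the error of the Bethe determinant [5]. Y. Watanabe [6] recently determined the generic number of complex fixed points.

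These results concern fixed points and convergence to them. We study the iteration as a whole:

> How fast does the dependence of the messages on their initial values become complicated, and is the single cycle the only graph on which it stays simple?

To our knowledge, the degree growth and entropy of Gaussian BP have not been studied.

We borrow several tools. Degree growth as a test of solvability is due to Bellon and Viallet [7]. Lemma 2 is a version of the stability criterion of Fornæss and Sibony [9]; see [10] for linear maps composed with inversion. Lemma 1 is the anti-integrable method of Aubry and Abramovici [11]. Real birational maps of maximal entropy were studied in the plane by Bedford and Diller [12].

## 3. Gaussian BP algorithm

### Message update rules

There are $M=2|E|$ messages, one for each directed edge. In the variables denoted by $\tilde\lambda$ in [1], the parallel update $\lambda^{(t+1)}=F(\lambda^{(t)})$ is

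$$F(\lambda)_{i\to j}=-\frac{s_{ij}^2}{p_{i\to j}},\qquad p_{i\to j}=s_{ii}+\sum_{k\in N(i)\setminus\{j\}}\lambda_{k\to i}. \tag{1}$$

The belief at node $i$ has inverse variance $\Lambda_i=s_{ii}+\sum_{k\in N(i)}\lambda_{k\to i}$.

We write $p=a+B\lambda$, where $a_{i\to j}=s_{ii}$. The **non-backtracking matrix** $B$ has $B_{i\to j,\,k\to i}=1$ for $k\ne j$, and all its other entries are zero. If $G$ is not a cycle, then $B$ is irreducible and its spectral radius satisfies $\rho(B)>1$ [13].

### Reversed update rules

Since $n_i\ge2$, the old messages can be recovered from the new ones:

$$p_{i\to j}=-\frac{s_{ij}^2}{F(\lambda)_{i\to j}},\qquad 
\lambda_{j\to i}=\frac{\sum_{k\in N(i)\setminus\{j\}}p_{i\to k}-(n_i-2)p_{i\to j}-s_{ii}}{n_i-1}. \tag{2}$$

Thus $B$ is invertible, and $F$ is a birational self-map of $X=(\mathbb P^1(\mathbb C))^M$.

### Degrees and entropy

Let $I,J$ be sets of $k$ directed edges. Prescribe generic complex values for $\lambda_e^{(0)}$, $e\notin I$, and for $\lambda_e^{(t)}$, $e\in J$. Let $\deg_{JI}(t)$ be the number of initial vectors satisfying these conditions. In particular, $\deg_{ef}(t)$ is the degree of $\lambda_e^{(t)}$ as a rational function of $\lambda_f^{(0)}$.

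The **dynamical degrees** are

$$\gamma_k=\lim_{t\to\infty}\Big(\sum_{|I|=|J|=k}\deg_{JI}(t)\Big)^{1/t},\qquad 0\le k\le M.$$

The number $\log\gamma_1$ is the **algebraic entropy**. By definition, $\gamma_{M-1}(F)=\gamma_1(F^{-1})$.

Let $h_{\mathbb C}$ be the topological entropy, defined by separated sets of orbits in $X$ that avoid the indeterminacy points. Let $h_{\mathbb R}$ be the same quantity for real orbits. Dinh and Sibony [8] proved, for dominant rational self-maps of projective manifolds, that the $\gamma_k$ exist, that they are invariant under birational conjugacy, and that $h_{\mathbb C}\le\log\max_k\gamma_k$. Hence

$$h_{\mathbb R}\le h_{\mathbb C}\le\log\max_k\gamma_k. \tag{3}$$

A **sign history** of length $t$ is the array $(\operatorname{sign}\lambda_e^{(r)})_{e,\ 1\le r\le t}$ of a real run without division by zero. It records which cavity inverse variances $p_e$ were negative at which steps. Let $W(t)$ be the number of sign histories.

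## 4. Single cycle

**Theorem 1 (entropy on a single cycle).** If $G$ is a cycle, then all $\gamma_k=1$, $h_{\mathbb C}=0$, and $W(t)\le(2t+1)^M$. Moreover, $F$ is birationally conjugate to $F^{-1}$.

*Proof.* The map $F$ permutes the coordinates and applies a Möbius map to each. This gives the degrees, and (3) gives the entropy. Each initial message determines $t$ later messages, each with one zero and one pole. This gives the bound on $W(t)$.

Write $F=\Theta\circ R$, where

$$R(\lambda)_{j\to i}=\lambda_{j\to i}-\Lambda_i,\qquad \Theta(y)_{i\to j}=s_{ij}^2/y_{j\to i}.$$

The map $\Theta$ is an involution. The map $R$ multiplies $\Lambda_i$ by $1-n_i=-1$, so it is also an involution. Hence $RFR=F^{-1}$. ∎

The map $R$ sends a fixed point with inverse variances $\Lambda_i$ to one with inverse variances $-\Lambda_i$. The two signs of the square root in [1] therefore express time reversal.

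## 5. Two cycles

Let $G$ consist of two cycles of lengths $\ell_1,\ell_2$, joined by a path of length $\ell_0\ge0$. The case $\ell_0=0$ means that they share exactly one node.

**Theorem 2 (chaos on two cycles).** Let $S=S_d+sS_o$. For all sufficiently small $s\ne0$, the map $F$ has infinitely many real periodic orbits, and $h_{\mathbb R}\ge\log z>0$. Here $z>1$ is the solution of

$$(z^{\ell_1}-1)(z^{\ell_2}-1)\,z^{2\ell_0}=1. \tag{4}$$

These models are diagonally dominant, so the chaotic orbits coexist with convergence from the usual initial messages.

**Lemma 1 (continuation).** Given $b,K>0$, put $\delta=b/(4K+4)$. Let $w$ be an affine self-map of $\ell^\infty(\mathcal A)$, for any index set $\mathcal A$. Suppose that its linear part has norm at most $K$, and that $|w_\alpha(0)|\ge b$ for all $\alpha$. If $\sup_\alpha|\kappa_\alpha|\le b\delta/2$, then the system

$$y_\alpha w_\alpha(y)=\kappa_\alpha,\qquad\alpha\in\mathcal A,$$

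has a unique solution with $\|y\|\le\delta$. It satisfies $|y_\alpha|\le b/4$ and $|w_\alpha(y)-w_\alpha(0)|\le b/4$. It is real if the data are real.

*Proof.* On the ball, $\|w(y)-w(0)\|\le K\delta\le b/4$, so $|w_\alpha(y)|\ge b/2$. The map $y\mapsto(\kappa_\alpha/w_\alpha(y))_\alpha$ therefore preserves the ball. Its Lipschitz constant is at most $2K\delta/b\le1/2$. ∎

We call $y_\alpha$ the *small* factor of the equation and $w_\alpha$ the *large* factor.

*Proof of Theorem 2.*

**Step 1: eliminating nodes of degree two.** Consider a chain $u,v_1,\dots,v_{\ell-1},v$ between nodes of degree at least three, where $u=v$ is allowed. Let $Q$ be the block of $S$ on its interior nodes. Put

$$\alpha=s_{uv_1}^2(Q^{-1})_{11},\qquad \alpha'=s_{v_{\ell-1}v}^2(Q^{-1})_{\ell-1,\ell-1},\qquad 
\kappa=\big(s_{uv_1}s_{v_{\ell-1}v}(Q^{-1})_{1,\ell-1}\big)^2>0.$$

For $\ell=1$, put $\alpha=\alpha'=0$ and $\kappa=s_{uv}^2$. By Schur complementation, the message reaching $v$ at time $t+\ell$ is

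$$-\alpha'-\frac{\kappa}{p^{(t)}_{u\to v_1}-\alpha}.$$

In the opposite direction, $\alpha$ and $\alpha'$ are exchanged and $\kappa$ is the same.

At each chain end, let $\mu$ be the incoming message plus the constant $\alpha$ or $\alpha'$ of that end. Let $c_u$ be $s_{uu}$ minus the constants of all ends at $u$. The update becomes

$$\mu^{(t+\ell)}\,q^{(t)}=-\kappa,\qquad q^{(t)}=c_u+\sum_{\text{other ends at }u}\mu^{(t)}. \tag{5}$$

As $s\to0$, we have $c_u\to s_{uu}>0$ and $\kappa\to0$.

We seek solutions in which the two ends of each cycle carry the same $\mu$. This is consistent because $\kappa$ is the same in both directions. If $\ell_0=0$, the two cycles have

$$q_1=c+\mu_1+2\mu_2,\qquad q_2=c+2\mu_1+\mu_2.$$

If $\ell_0>0$, then at each of the two branching nodes

$$q_{\rm cycle}=c+\mu_{\rm cycle}+\mu_{\rm path},\qquad q_{\rm path}=c+2\mu_{\rm cycle}.$$

**Step 2: one orbit for each route.** A *route* is the motion of a marker, for all times $t\in\mathbb Z$, at one edge per step. After completing a cycle, the marker either repeats it or passes to the other cycle and completes that one. The direction of travel around a cycle is ignored.

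Fix a route. In equations (5) belonging to its traversals, declare $q$ small and $\mu$ large. In all other equations, declare $\mu$ small and $q$ large. At each branching node and time, the large factors are affine functions of the small ones. When the small factors vanish, their values are as follows.

| Event at the node | Large $\mu$ | Large $q$ |
|---|---|---|
| marker absent | none | $c$ |
| marker repeats its cycle | $-c$ | $-c$ |
| marker leaves its cycle | $-c/2$ | $c/2$ |
| marker arrives along the path | $-c$ | $c$ |

None of these values vanishes. For small $s$, Lemma 1 gives a real solution for every route, with constants independent of the route.

The messages inside the chains are finite. On a marked traversal, $\mu<0$ and hence $q=p_{u\to v_1}-\alpha>0$. The denominators along the chain are then the pivots of a positive definite matrix. On an unmarked traversal, $|p_{u\to v_1}|$ is bounded below and the couplings are $O(s)$, so the later denominators are close to the diagonal entries of $S$. We have thus obtained an orbit of $F$.

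**Step 3: counting.** The values of $\mu$ are uniformly bounded, and large and small values are uniformly separated. Routes whose arrivals differ during $[0,t]$ therefore give uniformly separated orbits during that interval.

A run of laps on each cycle, together with the two connecting passages, has length generating function

$$\frac{x^{\ell_1}}{1-x^{\ell_1}}\cdot\frac{x^{\ell_2}}{1-x^{\ell_2}}\cdot x^{2\ell_0}.$$

It equals $1$ at $x=1/z$, so the number of routes has exponential growth rate $z$. By uniqueness in Lemma 1, periodic routes give periodic orbits, and there are infinitely many of them. ∎

## 6. Arbitrary topological graph

### Forward iteration

**Theorem 3 (degrees of messages).** For every positive definite $S$, all directed edges $e,f$, and all $t\ge0$,

$$\deg_{ef}(t)=(B^t)_{ef}.$$

Hence the algebraic entropy is $\log\rho(B)$. It is independent of $S$, and it vanishes only when $G$ is a cycle.

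The inequality $\le$ follows directly from (1). We must show that no cancellation occurs, whatever symmetries $S$ may have.

**Lemma 2 (absence of cancellation).** Let $\Phi(x)_e=b_e/(a+Lx)_e$, where $L$ is invertible and all $b_e\ne0$. Let $\hat L$ be the $0$–$1$ matrix marking the nonzero entries of $L$. Suppose that, for every $f$, some point with $x_f=\infty$ has an orbit with at most one infinite coordinate at each time.

Then, for each $t$, the polar divisors of distinct coordinates of $\Phi^t$ have no common component. The degree of $(\Phi^t)_e$ in $x_f$ is $(\hat L^t)_{ef}$.

*Proof.* The map $\Phi$ is regular on the Zariski open set $U\subset X$ of points with at most one infinite coordinate. On $\mathbb C^M$ it is an open embedding. By hypothesis, a general point of $\{x_f=\infty\}$ stays in $U$ for any prescribed finite number of steps.

Let $D$ be an irreducible hypersurface along which some coordinate of $\Phi^t$ has a pole. Let $r\le t$ be the first time at which some coordinate, say $f$, has a pole along $D$. At a general point of $D$ the earlier iterates are finite, so $\Phi^r$ is a local isomorphism there. It maps an open piece of $D$ onto an open piece of $\{x_f=\infty\}$. Consequently $\Phi^t$ sends a general point of $D$ into $U$, and only one coordinate has a pole along $D$.

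The polar divisor of $(a+L\Phi^t)_e$ is therefore the sum of the polar divisors of its nonzero terms. Degrees in each variable add, and taking a reciprocal preserves them. The formula follows by induction. ∎

*Proof of Theorem 3.* We verify the hypothesis of Lemma 2. Start with $\lambda_f=\infty$ and all other messages equal to $\sqrt{-1}$.

Call a message *real* if it lies in $\mathbb R\cup\{\infty\}$. As long as at most one message is infinite, (1) obeys three rules:

- An infinite input gives the output $0$.
- If all inputs are finite and real, the output is real.
- Otherwise the output lies in the open upper half-plane.

Call a state *simple* if at most one message is real. The initial state is simple. It suffices to show that, after a simple state, no infinite message appears before the next simple state.

A simple state is followed by a simple state unless its real message is infinite and enters a node $i$ with $n_i\ge3$. In that case the next state has exactly $n_i-1$ real messages. They all leave $i$ and equal zero. Consider the period from this state until just before $i$ next sends a real message, if it ever does.

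We claim that during this period every real message $u\to v$ with $u\ne i$ has two properties:

1. The component $T$ of $u$ in $G-i-\{uv\}$ is a tree not containing $v$.
2. The message equals $-s_{uv}^2\det S_{T\setminus u}/\det S_T$, where $S_T$ is the principal submatrix on $T$.

We argue by induction on time. All inputs $k\to u$, $k\ne v$, were finite and real. An input from $i$ is one of the initial zeros. Each other input comes from a tree attached to the rest of $G-i$ only by the edge $\{ku\}$. These trees are disjoint. None contains $v$, since $v$ is adjacent to $u$ by a different edge. Joining them at $u$ gives property 1. In particular $T$ is an induced subgraph, so Schur complementation gives property 2.

Since $\det S_T>0$, no message is infinite during the period.

The number of real messages cannot increase during this period. Indeed, a node $v$ sends $n_v$ real messages if it receives $n_v$, sends one if it receives $n_v-1$, and sends none otherwise. For $i$ to send a real message again, all $n_i-1$ real messages must therefore enter $i$ together. The next state then has exactly one real message, so it is simple. Lemma 2 applies. ∎

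Positive definiteness cannot simply be dropped. Subdivide every edge of a graph and give the new nodes diagonal entry zero. The two-step update of the messages entering the old nodes is then affine, and all degrees stay bounded.

**Theorem 4 (real messages).** Let $S$ be positive definite, and suppose $(B^t)_{ef}>0$. For almost all real values of the initial messages other than $\lambda_f^{(0)}$, the function $\lambda_f^{(0)}\mapsto\lambda_e^{(t)}$ covers the circle $\mathbb R\cup\{\infty\}$ exactly $(B^t)_{ef}$ times. Moreover,

$$W(t)\ge\max_{e,f}(B^t)_{ef}\ge\rho(B)^t/M.$$

*Proof.* Put $x=\lambda_f^{(0)}$. For generic real values of the other initial messages, the degrees in $x$ are those of Theorem 3. By Lemma 2, messages at the same time have no common pole.

By induction, each message is either a real constant or a real rational function mapping the upper half-plane into itself. Such a function takes values in $\mathbb R\cup\{\infty\}$ only on that circle and has no critical point there. It increases between its poles. This proves the covering statement.

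Define $\nu_e^{(0)}=0$ and

$$\nu_e^{(r+1)}=\sum_gB_{eg}\nu_g^{(r)}+\mathbf 1\{\lambda_e^{(r+1)}>0\}.$$

These integers depend only on the sign history. We claim that, as $x$ increases, $\nu_e^{(r)}$ drops by one at each pole of $\lambda_e^{(r)}$ and has no other jumps.

For the induction step, note that the indicator equals $\mathbf 1\{p_e^{(r)}<0\}$. At a pole of an input, the sum drops by one, while $p_e^{(r)}$ passes from $+\infty$ to $-\infty$. The two changes cancel. At a zero of $p_e^{(r)}$, the sum is unchanged and the indicator drops by one. This proves the claim.

At most one pole lies at $x=\infty$. Hence $\nu_e^{(t)}$ takes at least $(B^t)_{ef}$ values, which bounds $W(t)$ from below. ∎

### Reversed iteration

Let $C$ be obtained from $B$ by also setting $C_{i\to j,\,j\to i}=1$ whenever $n_i\ge3$. It counts walks that may backtrack at branching nodes. If all $n_i\ge3$, then $\rho(C)$ is the largest eigenvalue of the adjacency matrix of $G$.

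**Theorem 5 (degrees of reversed messages).** Put $\eta=1/(2\max_i n_i-2)$, and suppose that $|\bar s_{ij}|\le\eta$ on every edge. Then the degree of $(F^{-t})_f$ in the variable $\lambda_e$ is $(C^t)_{ef}$, and

$$\gamma_{M-1}=\rho(C).$$

The same conclusions hold for almost every positive definite $S$. In both cases, $F$ is birationally conjugate to $F^{-1}$ if and only if $G$ is a cycle.

*Proof.* Rescale the messages so that $s_{ii}=1$. In the variables $p$, the reversed step is the affine map in (2), followed by

$$p^{\rm new}_{j\to i}=-\bar s_{ij}^{\,2}/\lambda_{j\to i}.$$

It has the form of Lemma 2 with $\hat L=C^{T}$.

The box $[0,\eta]^M$ is invariant. On it, (2) gives

$$\lambda_{j\to i}\le\eta-\frac1{n_i-1}\le-\eta,$$

so $0\le p^{\rm new}_{j\to i}\le\eta$.

Start with one coordinate infinite and all others zero. Outputs that depend on the infinite coordinate are zero, and the other outputs satisfy the same estimate. The orbit thus enters the box in one step, and Lemma 2 applies. Passing between $p$ and $\lambda$ does not change degrees.

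For fixed $t$, the degrees are constant on a nonempty Zariski open set of matrices $S$. This set meets the region just treated. Intersecting over $t$ gives the statement for almost every $S$.

If $G$ is not a cycle, then $C\ge B$, $C\ne B$, and $B$ is irreducible. Perron–Frobenius theory gives $\gamma_1(F^{-1})=\rho(C)>\rho(B)=\gamma_1(F)$, which excludes a conjugacy. The cycle is covered by Theorem 1. ∎

### All dynamical degrees

Let $T_k$ be the $0$–$1$ matrix indexed by sets of $k$ directed edges, with

$$(T_k)_{JI}=1\iff\det B_{JI}\ne0.$$

Thus $T_1=B$, and $T_{M-1}$ is $C$ when sets are labelled by their complements.

The condition is local. At node $i$, put $A=\{j:(j\to i)\in I\}$ and $A'=\{j:(i\to j)\in J\}$. The minor is nonzero exactly when, at every node, $|A|=|A'|$ and

$$|A\setminus A'|=1\qquad\text{or}\qquad A=A',\ |A|\ne1. \tag{6}$$

Indeed, the local determinant is $\pm1$ in the first case and $\pm(|A|-1)$ when $A=A'$. If $|A\setminus A'|\ge2$, two columns coincide.

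We also consider the **biased update** $F_\xi(\lambda)=F(\lambda)+\xi$, where $\xi\in\mathbb R^M$ is a fixed message error. Ordinary BP is the case $\xi=0$.

**Theorem 6 (dynamical degrees and topological entropy).**

**(a)** For every $S$ and $\xi$, the map $F_\xi$ satisfies $\gamma_k\le\rho(T_k)$ and

$$h_{\mathbb C}\le\log\max_k\rho(T_k)\le\sum_{i:\,n_i\ge3}\log\big(1+\lfloor n_i^2/4\rfloor\big).$$

**(b)** Fix $S_d$ and $S_o$, and let $\xi$ lie outside a certain finite union of affine hyperplanes. For all sufficiently small $s\ne0$, depending on $\xi$, the map $F_\xi$ satisfies

$$\gamma_k=\rho(T_k)\quad(0\le k\le M),\qquad h_{\mathbb R}=h_{\mathbb C}=\log\max_k\rho(T_k).$$

**(c)** Let $H_1,\dots,H_k$ be node-disjoint connected subgraphs of minimum degree at least two, with non-backtracking matrices $B_1,\dots,B_k$. For almost every $S$, ordinary BP satisfies $\gamma_k\ge\prod_j\rho(B_j)$.

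*Proof of (a).* Let $\Gamma\subset X\times X$ be the closure of the graph of $F_\xi$. Prescribing the new messages on $J$ and the old messages outside $I$ gives a linear system with matrix $B_{JI}$. The multidegrees of $\Gamma$ are therefore the entries of the matrices $T_k$; compare [14].

In $X^{t+1}$, intersect the $t$ copies of $\Gamma$ on consecutive factors with the boundary conditions defining $\deg_{JI}(t)$. By the Künneth formula, the intersection number is $(T_k^t)_{JI}$.

Each trajectory counted by $\deg_{JI}(t)$ is an isolated point of this intersection. Isolated points persist under small translations of the subvarieties by $\mathrm{PGL}_2(\mathbb C)^{M(t+1)}$. This group acts transitively, so general translates meet transversally [15]. Hence

$$\deg_{JI}(t)\le(T_k^t)_{JI}.$$

This bounds $\gamma_k$, and (3) bounds the entropy.

By (6), a given $A$ admits at most $1+|A|(n_i-|A|)$ sets $A'$, and exactly one when $n_i=2$. Multiplying over nodes bounds the column sums of $T_k$.

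*Proof of (b).* Put $\mu=\lambda-\xi$ and $c=a+B\xi$. A trajectory satisfies

$$p^{(r)}=c+B\mu^{(r)},\qquad \mu^{(r+1)}_{i\to j}\,p^{(r)}_{i\to j}=-s^2(S_o)_{ij}^2. \tag{7}$$

If $(T_k)_{JI}=1$, then $(\mu_I,p_{J^c})$ is an affine function of $(\mu_{I^c},p_J)$. Its value at zero is

$$\mu_I=-(B_{JI})^{-1}c_J,\qquad p_{J^c}=c_{J^c}-B_{J^cI}(B_{JI})^{-1}c_J.$$

Every coordinate is a nonzero linear form in $c$. Since $B$ is invertible, all these values are nonzero when $\xi$ avoids finitely many affine hyperplanes.

Take a sequence $(I_r)_{r\in\mathbb Z}$ with $(T_k)_{I_{r+1}I_r}=1$ for all $r$. Declare $\mu^{(r)}_e$ small for $e\notin I_r$, and $p_e^{(r)}$ small for $e\in I_{r+1}$. Each product in (7) then has one small and one large factor. For small $s$, Lemma 1 gives a bounded real orbit, with constants independent of the sequence.

Sequences differing at time $r$ give uniformly separated values of $\mu^{(r)}$. Every finite admissible sequence extends in both directions, because $B$ is invertible. Hence $h_{\mathbb R}\ge\log\rho(T_k)$ for each $k$. Together with (a), this proves the entropy formula.

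For the degrees, apply the same construction to finite sequences $I=I_0,\dots,I_t=J$. Prescribe sufficiently small nonzero complex values for $\mu^{(0)}_{I^c}$ and $p^{(t-1)}_J$. This gives an open set of the boundary data defining $\deg_{JI}(t)$. Each admissible sequence yields a different solution, so $\deg_{JI}(t)\ge(T_k^t)_{JI}$.

*Proof of (c).* Fix $t$. Choose directed edges $e_j,f_j$ of $H_j$ maximizing $(B_j^t)_{e_jf_j}$, and put $I=\{f_1,\dots,f_k\}$ and $J=\{e_1,\dots,e_k\}$.

First take a diagonally dominant matrix whose nonzero couplings are exactly the edges of the $H_j$. Set the initial messages on all other edges to zero. The subgraphs then evolve independently. By Theorem 3, generic boundary data on them give $\prod_j(B_j^t)_{e_jf_j}$ nondegenerate solutions.

No denominator in (1) vanishes at these solutions, even on edges of weight zero, because none vanishes identically. By the implicit function theorem, the solutions persist for nearby matrices and nearby boundary data. The generic value of $\deg_{JI}(t)$ is therefore at least this product. Intersect the corresponding Zariski open sets of matrices over $t$, and let $t\to\infty$. ∎

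If $G$ has a branching node, then $\xi=0$ lies on one of the hyperplanes excluded in (b). Part (b) therefore does not apply to ordinary BP on such graphs. The following graphs attain the degree bounds without bias.

**Theorem 7 (theta graphs).** Let $G$ consist of two nodes joined by three internally disjoint paths of the same length $\ell\ge2$. For the matrices $S$ of Theorem 5, ordinary BP satisfies

$$\gamma_k=\rho(T_k)=\max\prod_{j=1}^{2\ell}g(k_j)^{1/\ell},\qquad (g(0),g(1),g(2),g(3))=(1,2,3,1).$$

The maximum is over $k_j\in\{0,1,2,3\}$ with $\sum_jk_j=k$. In particular, $\max_k\gamma_k=9$.

*Proof.* Group the messages into $2\ell$ triples by their direction and position along the paths. The map $F$ sends each triple birationally to the next. Thus $\deg_{JI}(t)$ vanishes unless $I$ and $J$ contain equally many edges in corresponding triples. Otherwise it factors over the triples.

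A triple containing zero or three edges of $I$ contributes $1$. A triple containing one contributes an entry of $B^t$, by Theorem 3. A triple containing two contributes an entry of $C^t$, by Theorem 5. The entries of $T_k^t$ factor in the same way.

In $t$ steps, a triple passes a branching node $t/\ell+O(1)$ times. Each passage offers two continuations under $B$ and three under $C$. This gives the formula. ∎

## 7. Examples

**Two triangles with a common node.** For small $s\neq0$, Theorem 2 gives $h_{\mathbb R}\ge\frac13\log2$. A diagonally dominant model with five variables already has chaotic BP orbits.

**Regular graphs.** If every node has degree $n\ge3$, then $\gamma_1=n-1$ for every positive definite $S$. For almost every $S$, the reversed iteration has growth rate $n$.

**The graph $K_{2,3}$.** For almost every $S$, Theorem 7 gives

$$(\gamma_0^2,\dots,\gamma_{12}^2)=(1,2,4,8,16,24,36,54,81,27,9,3,1).$$

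**Image lattices.** The $L\times L$ grid contains $\lfloor L/2\rfloor\lfloor L/3\rfloor$ disjoint $2\times3$ blocks. By Theorem 6(a) and (c), $\log\max_k\gamma_k$ has order $L^2$ for almost every $S$, although $\gamma_1\le3$.

## 8. Summary

On connected graphs without leaves, the inverse-variance update of Gaussian BP is birational. For every positive definite model its algebraic entropy is $\log\rho(B)$. The single cycle is therefore the only such graph on which the degrees, or the number of sign histories, grow subexponentially. For small correlations and for almost every model, the reversed update has algebraic entropy $\log\rho(C)$. On two cycles that share one node or are joined by a path, real chaos occurs at arbitrarily small correlations.

The matrices $T_k$ bound all dynamical degrees and the topological entropy. They give the exact values under a generic bias at sufficiently small correlations. They also give the exact degrees of ordinary BP for almost every model on theta graphs with equal arms. For ordinary BP on a general graph, we have not determined the intermediate degrees or the exact topological entropy.
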